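# A short proof of optimality conditions with higher-order Studniarski epiderivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Anh's higher-order multiplier rule for local weak efficient solutions of constrained set-valued problems in normed spaces. The ordering cones have nonempty interior, and the data are locally nearly subconvexlike or preinvex. One chain of inclusions places all the vectors on which the multiplier must be nonnegative in a single proper closed convex cone. The resulting multiplier works for every order. The Kuhn–Tucker form needs the objective to have a value at the Slater-type points, a condition that is tacit in the original proof and cannot be omitted. We also shorten the proof of the companion sufficient condition for strict efficiency. It needs finite dimension only for the decision and constraint spaces, and stability only for the constraint map.

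**Keywords** Studniarski epiderivative · Set-valued optimization · Multiplier rule · Weak efficient solution · Strict efficient solution

**Mathematics Subject Classification** 49J53 · 90C29 · 90C46

## 1 Introduction

Optimality conditions for set-valued problems are often expressed through tangent approximations of an epigraph. The contingent epiderivative of Jahn and Rauh [9] is a first-order example. Using the scaling of Studniarski [11], Anh [1] defined an epiderivative of arbitrary order. His main result, [1, Theorem 4.1], is a Fritz John and Kuhn–Tucker rule for local weak efficient solutions under either of two generalized convexity assumptions. His Theorem 4.2 gives a sufficient condition for strict efficiency.

Obtaining multipliers by separation in the image space is classical, see Giannessi [8], Corley [4], and Dien et al. [5]. Yang et al. [12] proved a theorem of the alternative under convexity of the closed conic hull of the extended image, and Flores-Bazán et al. [6] characterized when such alternatives hold. Schrage [10] unified several derivative-free multiplier rules by noting that their proofs use only the convexity of the closure of the extended image.

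The proof in [1], the only one of that theorem known to us, follows this tradition. It sets up a separation for each of the two convexity assumptions and obtains a Lagrangian inequality. Successive substitutions then give the signs of the multipliers and complementary slackness. Finally, slackness is used to rewrite the inequality in difference quotients and pass to the limit.

We use the same image set, and we do not claim the separation idea as new. The simplification is to replace the calculations after the separation by a chain of inclusions, (1) below. It shows that the closed conic hull of the image already contains the ordering cone, both signs of the constraint value, and the derivative values of all orders. Any nonzero continuous linear functional that is nonnegative on this hull is then a multiplier. The only result quoted in the proof is the Hahn–Banach theorem.

Section 2 fixes the terminology. Section 3 recalls the epiderivative and proves the inclusions. Section 4 derives the multiplier rule and then treats strict efficiency.

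## 2 Preliminaries

All spaces are real normed spaces. For a set $P$, put $\operatorname{cone}P:=\{\lambda v\mid \lambda\ge 0,\ v\in P\}$. Let $W$ be ordered by a closed pointed convex cone $K$, and let $K^*$ be the set of continuous linear functionals that are nonnegative on $K$. For $H:X\to 2^W$ and $T\subseteq X$, write
$$H(T):=\bigcup_{x\in T}H(x),\qquad \operatorname{epi}H:=\{(x,w)\mid w\in H(x)+K\}.$$
The domain $\operatorname{dom}H$ consists of the points at which $H$ is nonempty.

**Definition 2.1** Let $T\subseteq X$.

(i) [12] $H$ is *nearly $K$-subconvexlike* on $T$ if $\operatorname{cl}\operatorname{cone}(H(T)+K)$ is convex.

(ii) [2] Let $\eta:X\times X\to X$. We say that $T$ is *invex* and $H$ is *$K$-preinvex* on $T$ with respect to $\eta$ if, for all $x_1,x_2\in T$ and $\lambda\in[0,1]$, the point $x:=x_2+\lambda\eta(x_1,x_2)$ lies in $T$ and
$$\lambda H(x_1)+(1-\lambda)H(x_2)\subseteq H(x)+K.$$

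As in the proof in [1], the same $\eta$ serves for the set and the map. A property holds *on $S$ near $x_0$* if it holds on $S\cap U$ for all sufficiently small neighborhoods $U$ of $x_0$.

We use the Hahn–Banach theorem in the following form.

**(HB)** *If $M\ne W$ is a closed convex cone in $W$, then some nonzero $\ell\in W^*$ is nonnegative on $M$.*

Indeed, a point outside $M$ can be strictly separated from $M$ [3, Theorem 1.7], and a linear functional bounded below on a cone is nonnegative on it.

## 3 Higher-order Studniarski sets and the image cone

**Definition 3.1** [1] Let $w_0\in H(x_0)$ and let $m\ge1$ be an integer. The *$m$th-order Studniarski set* $S^m_{\operatorname{epi}H}(x_0,w_0)$ consists of the pairs $(u,w)$ for which there are $t_n\to0^+$ and $(u_n,w_n)\to(u,w)$ with
$$w_0+t_n^m w_n\in H(x_0+t_nu_n)+K\quad\text{for all }n.$$
If this set is the epigraph of a single-valued map defined on a subset of $X$, that map is the *$m$th-order Studniarski epiderivative* $ED^mH(x_0,w_0)$.

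The next observation involves neither optimality nor any convexity of $H$.

**Proposition 3.1** *Let $w_0\in H(x_0)$ and $p\in-K$, and let $U$ be a neighborhood of $x_0$. Put $P:=H(U)+K-w_0+p$. Then $P$ contains $K$, $p$ and $-p$. Moreover, $w\in\operatorname{cl}\operatorname{cone}P$ whenever $(u,w)\in S^m_{\operatorname{epi}H}(x_0,w_0)$ for some $m\ge1$.*

*Proof* Put $Q:=H(U)+K-w_0$. Since $w_0\in H(U)$ and $K-p\subseteq K$,
$$K\subseteq Q\subseteq Q+p=P. \tag{1}$$
Thus $-p\in K\subseteq P$, and $p\in P$ because $0\in Q$. For the sequences in Definition 3.1, eventually $x_0+t_nu_n\in U$, so $t_n^mw_n\in Q\subseteq P$. Hence $w=\lim w_n\in\operatorname{cl}\operatorname{cone}P$. □

## 4 Applications to optimality conditions

Let $C\subseteq Y$ and $D\subseteq Z$ be closed pointed convex cones with nonempty interior. Let $F:X\to2^Y$ and $G:X\to2^Z$ have domains contained in $S\subseteq X$. Consider the problem
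$$\text{(SOP)}\qquad \operatorname{Min}F(x)\quad\text{subject to}\quad x\in A:=\{x\in S\mid G(x)\cap(-D)\ne\emptyset\}.$$
Fix $x_0\in A$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-D)$, and set
$$W:=Y\times Z,\qquad K:=C\times D,\qquad H(x):=F(x)\times G(x),\qquad w_0:=(y_0,z_0).$$

The pair $(x_0,y_0)$ is a *local weak efficient solution* if, for some neighborhood $U$ of $x_0$,
$$(F(A\cap U)-y_0)\cap(-\operatorname{int}C)=\emptyset. \tag{2}$$

**Theorem 4.1** (cf. [1, Theorem 4.1]) *Let $(x_0,y_0)$ be a local weak efficient solution of (SOP), and assume one of the following:*

(i) *$(F-y_0,G)=H-(y_0,0)$ is nearly $K$-subconvexlike on $S$ near $x_0$;*

(ii) *near $x_0$, the set $S$ is invex and $H$ is $K$-preinvex on $S$ with respect to $\eta$.*

*Then there is $(c^*,d^*)\in(C^*\times D^*)\setminus\{(0,0)\}$ such that $\langle d^*,z_0\rangle=0$ and*
$$\langle c^*,y\rangle+\langle d^*,z\rangle\ge0\quad\text{for all }m\ge1\text{ and }(u,(y,z))\in S^m_{\operatorname{epi}H}(x_0,w_0). \tag{3}$$
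*In particular, whenever $ED^mH(x_0,w_0)$ exists, the inequality holds for all its values $(y,z)$.*

*If, in addition, every neighborhood of $x_0$ contains a point $\bar x\in\operatorname{dom}F$ with $\langle d^*,\bar z\rangle<0$ for some $\bar z\in G(\bar x)$, then $c^*\ne0$.*

*Proof* Choose $U$ so small that (2) holds and the assumed convexity property holds on $S\cap U$. Take $p:=(0,z_0)$ in Proposition 3.1, so that
$$P=H(S\cap U)+K-(y_0,0),\qquad M:=\operatorname{cl}\operatorname{cone}P.$$

*The cone $M$ is convex.* Under (i) this is the hypothesis. Under (ii), convex combinations of two points of $H(S\cap U)$ lie in $H(S\cap U)+K$, so $P$ itself is convex.

*The cone $M$ is not $W$.* If $P$ met $-\operatorname{int}K$, some $x\in S\cap U$ and $(y,z)\in H(x)$ would satisfy $(y-y_0,z)\in-\operatorname{int}K-K\subseteq-\operatorname{int}K$. Then $x\in A$ and $y-y_0\in-\operatorname{int}C$, contrary to (2). So $P$, which contains $0$, misses $-\operatorname{int}K$. This nonempty set is open and invariant under positive scaling, so $M$ misses it too.

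By (HB), some nonzero $(c^*,d^*)\in Y^*\times Z^*$ is nonnegative on $M$. By Proposition 3.1, $M$ contains $C\times D$, the vectors $\pm(0,z_0)$, and every $(y,z)$ in (3). These facts give, respectively, $(c^*,d^*)\in C^*\times D^*$, the equality $\langle d^*,z_0\rangle=0$, and (3).

For the last assertion, take such a point $\bar x$ in $U$ and any $\bar y\in F(\bar x)$. Then $(\bar y-y_0,\bar z)\in P$, so $\langle c^*,\bar y-y_0\rangle\ge-\langle d^*,\bar z\rangle>0$. □

**Remark 4.1** The Fritz John part is slightly stronger than in [1], since the epiderivative need not exist and the multiplier is the same for all $m$. The proof uses the convexity assumption on only one neighborhood satisfying (2). Taking $U=X$ gives the global version.

**Remark 4.2** In the last assertion, [1] writes $\bar x\in S$ where we write $\bar x\in\operatorname{dom}F$. The two agree when $F$ has nonempty values on $S$. The proof in [1] also needs $F(\bar x)\ne\emptyset$, because it applies to $\bar z$ an inequality known only on $H(S\cap U)$. The Slater condition in [10] includes this requirement explicitly. Without it the assertion is false, as the next example shows.

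**Example 4.1** Let $X=Y=Z=S=\mathbb R$, $C=D=\mathbb R_+$ and $x_0=y_0=z_0=0$. Define
$$F(x)=\{-x\},\ G(x)=\{x^2\}\quad(x\ge0),\qquad F(x)=\emptyset,\ G(x)=\{-1\}\quad(x<0).$$
Then $F(A)=\{0\}$, so $(0,0)$ is weak efficient. For every neighborhood $U$ of $0$ we have $M=\mathbb R\times\mathbb R_+$, so (i) holds. The first-order epiderivative is $u\mapsto(-u,0)$ on $\mathbb R_+$. Hence every multiplier has $c^*=0$ and $d^*>0$. Yet $\langle d^*,\bar z\rangle<0$ for every $\bar x<0$ and $\bar z\in G(\bar x)$.

We turn to sufficiency. The pair $(x_0,y_0)$ is a *local strict efficient solution of order $m$* [7] if $(F(x_0)-y_0)\cap(-C)=\{0\}$ and there are $\alpha>0$ and a neighborhood $U$ of $x_0$ such that
$$\|y-y_0\|>\alpha\|x-x_0\|^m\quad\text{for all }x\in(A\cap U)\setminus\{x_0\},\ y\in F(x)+C.$$

**Theorem 4.2** (cf. [1, Theorem 4.2]) *Let $X$ and $Z$ be finite-dimensional, let $(F(x_0)-y_0)\cap(-C)=\{0\}$, and let $E:=ED^mH(x_0,w_0)$ exist, with domain $\Omega$. Assume that*

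(i) *for some $L>0$, we have $\|z-z_0\|\le L\|x-x_0\|^m$ whenever $x\ne x_0$ is near $x_0$ and $(y,z)\in H(x)$;*

(ii) *some $\ell=(c^*,d^*)\in C^*\times D^*$ satisfies $\langle d^*,z_0\rangle=0$ and $\ell(E(u))>0$ for all $u\in\Omega\setminus\{0\}$.*

*Then $(x_0,y_0)$ is a local strict efficient solution of order $m$ of (SOP).*

*Proof* Otherwise there are $x_n\in A$ and $y_n\in F(x_n)+C$ with
$$0<t_n:=\|x_n-x_0\|\to0,\qquad t_n^{-m}(y_n-y_0)\to0.$$
Pick $z_n\in G(x_n)\cap(-D)$. By (i) and finite dimension, along a subsequence $t_n^{-1}(x_n-x_0)\to u\ne0$ and $t_n^{-m}(z_n-z_0)\to z$. Definition 3.1 gives $(u,(0,z))\in\operatorname{epi}E$. Therefore $u\in\Omega\setminus\{0\}$ and
$$0<\ell(E(u))\le\langle d^*,z\rangle=\lim t_n^{-m}\langle d^*,z_n\rangle\le0,$$
a contradiction. □

**Remark 4.3** Theorem 4.2 contains [1, Theorem 4.2]. That result also assumes that $Y$ is finite-dimensional, that the bound in (i) holds for the whole pair $(y-y_0,z-z_0)$, that $c^*\ne0$, and that $E(u)\ne0$ for $u\ne0$. Our proof follows the same compactness argument, but takes $y_n$ in $F(x_n)+C$ instead of $F(x_n)$. The objective quotient then tends to zero automatically, so no compactness is needed in $Y$.
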